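# Limits of analytical controllability in self-similar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum number $N_D$ of drivers is known in closed form for deterministic scale-free networks, Cayley trees and several fractals. We ask which values the controllability of a self-similar network can take, and when such a formula exists. Our networks are undirected and unweighted, and a fixed rule assembles each generation from $m\ge2$ copies of the previous one, linked through $k$ marked classes of nodes. The limiting fraction $n_D$ of drivers can be transcendental: Liouville's constant occurs for a connected bipartite network of bounded degree with $m=10$. One minus this constant does not occur for $m=10$, because the fractional parts of $m^gn_D$ never contain an infinite strictly increasing sequence. For $n_D>0$, a closed formula exists if $k=1$, or if $k=2$, the network is bipartite with each class on a fixed side, and zero is its most degenerate eigenvalue. In both cases, one more class makes the existence of a formula undecidable. For $n_D>0$ and any $k$, a formula also exists if $N_D$ does not depend on the nonzero link weights.

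**PACS.** 89.75.-k Complex systems – 02.30.Yy Control theory

## 1 Introduction

A basic problem in the control of a complex network is to find how many independent inputs, or drivers, are needed to steer it between arbitrary states. Liu et al. solved this problem for generic weights by maximum matchings [1]. Yuan et al. solved it for given weights, showing that the minimum number $N_D$ of drivers is the largest geometric multiplicity of an eigenvalue [2]. Closed formulas were then found for several fractals [3]. Xu et al. [4] found them for the deterministic scale-free networks (DSFNs) of reference [5] and for Cayley trees, where the limiting fractions of drivers are $(b-1)/(b+1)$ and $(b-2)/b$ for branching parameter $b$. They also observed a robustness to the link weights. They credited the formulas to self-similarity, and suggested that it might explain the robustness as well.

The spectra of self-similar graphs have also been studied in general. Sabot described them by a renormalization map on spaces of boundary values, whose singularities create localized eigenvectors [6,7]. Densities of states and $L^2$-Betti numbers were constructed in references [8,9]. To our knowledge, it has not been asked which numbers occur as limiting multiplicities under a fixed finite rule. For groups, the corresponding question is Atiyah's problem. There, Austin found irrational values [10], and Grabowski encoded computations in kernel dimensions [11,12]. We borrow the boundary spaces from Sabot, and the idea of letting a kernel record a computation from Grabowski.

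In this paper, we ask whether self-similarity really makes controllability analytically solvable. In general it does not. The limiting fraction of drivers can be transcendental, and no algorithm can tell whether a closed formula exists. The possible limits nevertheless obey a strong one-sided restriction. We also find the exact number of connecting classes at which solvability is lost; the DSFNs and the branches of Cayley trees lie just below it. Finally, for a positive fraction of drivers, robustness to the link weights implies solvability.

Section 2 defines the networks and derives the restriction on their controllability. Section 3 treats the solvable cases. Sections 4 and 5 construct the transcendental and undecidable cases, and Section 6 discusses the results.

## 2 Exact controllability of self-similar networks

For the system $\dot{\mathbf x}=A\mathbf x+B\mathbf u$, let $N_D$ be the smallest rank of a matrix $B$ that makes it controllable. If $A$ is symmetric, then [2]
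$$N_D=\max_\lambda\delta(\lambda),\tag{1}$$
where $\delta(\lambda)$ is the nullity of $A-\lambda I$. For a bipartite network with $N$ nodes, the condition $\delta(0)\ge N/3$ guarantees $N_D=\delta(0)$ [4].

A *rule* consists of integers $m\ge2$, $k\ge1$, $w\ge0$, a symmetric integer matrix $H$ of order $mk+w$, and an integer $(mk+w)\times k$ matrix $R$. From a *seed* $(A_0,P_0)$ it generates
$$A_{g+1}=\operatorname{diag}(A_g,\dots,A_g,O_w)+Q_gHQ_g^{\rm T},\qquad P_{g+1}=Q_gR,\tag{2}$$
where $Q_g=\operatorname{diag}(P_g,\dots,P_g,I_w)$ and the repeated blocks occur $m$ times. We require that $A_g$ be the adjacency matrix of a simple graph $G_g$, and that the $k$ columns of $P_g$ be indicators of node sets, called *classes*. Thus $G_{g+1}$ consists of $m$ copies of $G_g$ and $w$ new nodes. The matrix $H$ tells which classes and new nodes are joined, and $R$ selects the new classes.

We call the sequence $(G_g)$ a *self-similar network*. A class with a single node is a *terminal*. The network is *bipartite* if every $G_g$ is bipartite and each class lies within one side, the same for all $g$. A DSFN is bipartite with $m=b+1$, $w=0$ and $k=2$, its classes being the main hub and the bottom rim nodes. A branch of a Cayley tree has $m=b-1$ and $k=w=1$.

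The size of $G_g$ is $N_g=\nu m^g-w/(m-1)$, where $\nu=N_0+w/(m-1)$. Since $H$ has rank at most $mk+w$, the multiplicities satisfy $|\delta_{g+1}(\lambda)-m\delta_g(\lambda)|\le K:=mk+2w$. Hence $\alpha(\lambda)=\lim\delta_g(\lambda)/m^g$ exists, and
$$|\delta_g(\lambda)-\alpha(\lambda)m^g|\le K.\tag{3}$$
As $\sum_\lambda\alpha(\lambda)\le\nu$, the function $\alpha$ has a maximum $\alpha^*$. The *controllability* of the network is
$$n_D=\lim_{g\to\infty}\frac{N_D(G_g)}{N_g}=\frac{\alpha^*}{\nu}.\tag{4}$$
If $n_D>0$, only finitely many $\lambda$ have $\alpha(\lambda)>\alpha^*/2$. For large $g$, the maximum in equation (1) may then be restricted to the finitely many $\lambda$ with $\alpha(\lambda)=\alpha^*$.

We next describe what one generation passes to the next. This calculation is valid over any field. Fix $\lambda$ and define
$$L_g=\{(P_g^{\rm T}x,f):(A_g-\lambda I)x+P_gf=0\},$$
$$z_g=\dim\{x:(A_g-\lambda I)x=0,\ P_g^{\rm T}x=0\}.$$
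By symmetry, $[A_g-\lambda I,\,P_g]$ has rank $N_g-z_g$, so its kernel has dimension $k+z_g$. Hence the *boundary space* $L_g$ has dimension $k$. Let the columns of a $2k\times k$ matrix $\xi_g$ be a basis of it.

By induction, $t$ steps of the rule again have the form (2), with $m^t$ copies and a matrix $H_t$ independent of $g$. Write a vector on $G_{g+t}$ as $(x_1,\dots,x_{m^t},y)$, where $y$ lives on the added nodes. Put $u_i=P_g^{\rm T}x_i$ and $u=(u_1,\dots,u_{m^t},y)$. The eigenvalue equation becomes
$$(A_g-\lambda I)x_i+P_gf_i=0,\qquad H_tu=(f_1,\dots,f_{m^t},\lambda y).$$
For given $(u_i,f_i)$, a suitable $x_i$ exists exactly when $(u_i,f_i)=\xi_g\gamma_i$ for some vector $\gamma_i$, and it then has $z_g$ free parameters. The second equation becomes a homogeneous linear system in the $\gamma_i$ and $y$. Therefore
$$\delta_{g+t}(\lambda)=m^tz_g+\eta_t(\xi_g),\tag{5}$$
where $\eta_t(\xi)$ is the nullity of a matrix whose entries are affine functions of $\xi$, independent of $g$. For $t=1$, adding $Rf$ to $Hu$ in the same calculation shows that $L_g$ determines both $L_{g+1}$ and $z_{g+1}-mz_g$.

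Now work over $\mathbb R$, choose $\lambda$ with $\alpha(\lambda)=\alpha^*$, and put $\beta_g=\alpha^*m^g-z_g$. Equations (3) and (5) give
$$|\eta_t(\xi_g)-\beta_gm^t|\le K\qquad(g,t\ge0).\tag{6}$$
Since $0\le\eta_0\le k$, the numbers $\beta_g$ are bounded. For real $\beta$, let
$$Z(\beta)=\{\xi\in\mathbb R^{2k\times k}:\eta_t(\xi)\ge\beta m^t-K\text{ for all }t\}.$$
This set is defined by the vanishing of minors, so it is algebraic, and it shrinks as $\beta$ grows. By inequality (6), $\xi_g\in Z(\beta)$ if and only if $\beta_g\ge\beta$. An infinite strictly increasing sequence of values $\beta_g$ would thus give an infinite strictly decreasing chain of algebraic sets, contrary to Hilbert's basis theorem.

Finally, $m^gn_D=(z_g+\beta_g)/\nu$, where $z_g$ is an integer, $\nu$ is rational and $\beta_g$ is bounded. The fractional part of $m^gn_D$ therefore differs from $\beta_g/\nu$ by one of finitely many rational numbers. This difference is constant along a subsequence of any infinite sequence, so we have proved the following.

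**Theorem 1.** *For every self-similar network with $m$ copies, the set of fractional parts of $m^gn_D$ $(g\ge0)$ contains no infinite strictly increasing sequence.*

In particular, the runs of the digit $m-1$ in the base-$m$ expansion of $n_D$ have bounded length, so $n_D$ is never normal in base $m$. Moreover, if $\rho$ and $1-\rho$ both occur as controllabilities with the same $m$, then $\rho$ is rational. Otherwise the fractional parts of $m^g\rho$ would be distinct and would contain a strictly monotone sequence, violating Theorem 1 for $\rho$ or for $1-\rho$.

## 3 Solvable networks

We say that a sequence has a *closed formula* if it is a rational multiple of $m^g$ plus an eventually periodic sequence. The network is *solvable* if $N_D(G_g)$ has a closed formula; $n_D$ is then rational. Allowing arbitrary linear recurrences with constant coefficients would add nothing. Indeed, $N_D(G_{g+1})-mN_D(G_g)$ is a bounded integer sequence, so it is eventually periodic whenever it satisfies such a recurrence.

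Suppose that $L_g=L_{g'}$ for some $g<g'$. Equation (5) gives
$$\delta_{g'+t}(\lambda)-\delta_{g+t}(\lambda)=m^t(z_{g'}-z_g)\qquad(t\ge0).\tag{7}$$
Then $\delta_g(\lambda)$ has a closed formula, with leading coefficient $(z_{g'}-z_g)/(m^{g'}-m^g)$ and period $g'-g$.

**One class.** If $k=1$, then $L_g$ is a line, spanned by $(0,1)^{\rm T}$ or by some $\xi(\sigma)=(1,\sigma)^{\rm T}$. If a line repeats, equation (7) applies. Otherwise the parameters $\sigma_g$ are distinct. The functions $\eta_0(\xi(\sigma))$ and $\eta_1(\xi(\sigma))$ are constant outside a finite set, so $\delta_{g+1}-m\delta_g=\eta_1-m\eta_0$ is eventually constant. Thus $\delta_g(\lambda)$ has a closed formula for each $\lambda$. If $n_D>0$, then $N_D(G_g)$ is eventually the maximum of finitely many such formulas with the same leading term, so the network is solvable.

**Bipartite networks with two classes.** Take $\lambda=0$. Let $M$ be the block of $A_g$ between the two sides $X$ and $Y$. The equations defining $L_g$ split into
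$$My+P_Xf_X=0,\qquad M^{\rm T}x+P_Yf_Y=0.$$
So $L_g=U\oplus U'$, where $U$ consists of the pairs $(f_X,u_Y)$ and $U'$ of the pairs $(u_X,f_Y)$. Evaluating $x^{\rm T}My$ in two ways gives
$$u_X\cdot f_X-u_Y\cdot f_Y=0.\tag{8}$$
Since $\dim U+\dim U'=k$, the space $U'$ is the annihilator of $U$ under this pairing.

For $k=2$, apart from three exceptional subspaces, $U$ is spanned by $(1,\sigma)$ and $U'$ by $(\sigma,\pm1)$, with a fixed sign. The boundary spaces again form one affine family with finitely many exceptions. The argument for one class therefore gives a closed formula for $\delta_g(0)$.

**Robust networks.** Call a graph *robust* if $N_D$ is the same for all symmetric choices of nonzero real link weights. We show that a robust graph with $N_D\ge2$ has $N_D$ equal to the nullity of its adjacency matrix modulo 3. The matching arguments are of the kind used in references [13–15].

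Let $\Gamma(V)$ denote the neighborhood of a node set $V$, and let $\Delta$ be the maximum of $|V|-|\Gamma(V)|$. Replacing $V$ by $V\setminus\Gamma(V)$, whose neighbors lie in $\Gamma(V)\setminus V$, shows that an independent set $V_1$ attains the maximum. Put $V_2=\Gamma(V_1)$, and let $V_3$ contain the remaining nodes.

Let $W$ be a weighted adjacency matrix over any field, with blocks $W_{ij}$. The kernel of $W_{21}$ embeds in that of $W$. If $W_{21}$ has independent rows, elementary transformations give $\operatorname{rank}W=2|V_2|+\operatorname{rank}W_{33}$. Hence the nullity of $W$ is at least $\Delta$, with equality exactly when
$$W_{21}\text{ has independent rows and }W_{33}\text{ is nonsingular.}\tag{9}$$

By maximality and Hall's theorem, $V_2$ can be matched into $V_1$, and some permutation of $V_3$ sends every node to a neighbor. Hence disjoint links and odd cycles cover $N-\Delta$ nodes. Each piece can be weighted so that its eigenvalues are simple and nonzero. For an odd cycle, give one link a small weight: a path has simple spectrum, and the determinant of the cycle is twice the product of its weights. Rescale the pieces to separate their spectra, and give all other links sufficiently small weights. The result has $N-\Delta$ simple nonzero eigenvalues, so $N_D=\max\{1,\Delta\}$.

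For a robust graph with $N_D\ge2$, it follows that $N_D=\Delta$ and that condition (9) holds for all nonzero real weights. Suppose that it fails for unit weights modulo 3. There are two cases.

First, the rows of $A_{21}$ may have a dependency, with support $V$. Then no node of $V_1$ has exactly one neighbor in $V$. We can therefore choose nonzero real weights for which these rows sum to zero, contradicting (9).

Second, we may have $A_{33}x=0$ modulo 3, where $x$ has support $V\ne\emptyset$. The nonzero numbers $x_ix_j$ on the links within $V$ sum to zero at every node. All minors of an unsigned node–link incidence matrix are $0$ or plus or minus a power of 2 [16]. Any set of its columns thus has the same rank modulo 3 and over $\mathbb R$. So each link within $V$ occurs in a real dependency, and a generic dependency gives nonzero real weights that sum to zero at every node of $V$. No node of $V_3\setminus V$ has exactly one neighbor in $V$, so its weights towards $V$ can also be made to sum to zero. Then $W_{33}$ annihilates the indicator of $V$, again contradicting (9).

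The nullity modulo 3 is therefore $\Delta=N_D$. Over the field with three elements there are only finitely many boundary spaces, so equation (7) applies to these nullities. Collecting the three cases, we obtain the following.

**Theorem 2.** *A self-similar network with $n_D>0$ is solvable in each of these cases:*

1. *$k=1$;*
2. *$k=2$, the network is bipartite, and $N_D(G_g)=\delta_g(0)$ for all large $g$;*
3. *$G_g$ is robust for all large $g$.*

## 4 Networks with transcendental controllability

We begin with a small example. Consider the equations
$$ay=0,\qquad y+av=x\tag{10}$$
for $y$ and $v$. If $a\ne0$, they have a unique solution, with $y=0$. If $a=0$, then $y=x$ and $v$ is free. Writing $[a]=1$ for $a=0$ and $[a]=0$ otherwise, we always have $y=[a]x$. A linear system can thus test a coefficient for zero and pass on the answer, gaining one dimension when the test succeeds.

**Programs.** A *formula* is built from the constants $\pm1$ and *registers* $a_1,\dots,a_d$ by sums, products and tests $[\varphi]$. We define its *cost* $c$ and, for given register values, its *count* $\tau$. Constants have cost 0, registers have cost 1, and both have count 0. Cost and count add under sums and products, while
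$$c([\varphi])=2c(\varphi),\qquad\tau([\varphi])=2\tau(\varphi)+[\varphi].$$
A *program* is a list of formulas $\varphi_1,\dots,\varphi_d$, and its cost is the sum of their costs. A *run* is a sequence of nonzero integer vectors $\mathbf a(g)$ with $a_i(g+1)=\varphi_i(\mathbf a(g))$. Let $\tau_g$ be the sum of the counts at $\mathbf a(g)$, which is bounded in $g$. Fix $m\ge2$ larger than the cost of the program, and put
$$\theta=\sum_{g\ge0}\tau_gm^{-g}.$$

We associate a homogeneous linear system with each formula $\varphi$, as in the simulation of formulas by determinants [17]. It has an input $x$, an output $y$, and as many equations as unknowns other than $x$. For each $x$, its solutions form an affine space of dimension $\tau(\varphi)$, on which $y=\varphi x$. The construction is by induction:

- For a constant or a register, use $\varphi x-y=0$.
- For a sum, give the two systems the same input, and add $y_1+y_2-y=0$, where $y_1,y_2$ are their outputs.
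- For a product, use the output of one system as the input of the other.
- For $[\varphi]$, feed new unknowns $y$ and $v$ into two copies of the system for $\varphi$, with outputs $y_1,y_2$. Add $y_1=0$ and $y+y_2-x=0$, as in equation (10).

Exactly $c(\varphi)$ equations contain a register. All other coefficients are $\pm1$.

**The rule.** We read a bipartite graph as a linear system. The nodes on one side are unknowns, and each node on the other side says that its neighbors sum to zero. A term $+x$ in an equation is a link. A term $-x$ is a path of length three, whose inner nodes are an unknown $v$ and the equation $v+x=0$.

The terminals of $G_g$ will be one equation $e$ and $d$ unknowns $x_1,\dots,x_d$. We maintain the following property.

> (P) If $e$ is omitted, then for any values of $x_1,\dots,x_d$ the solutions form an affine space of dimension $h_g$. On this space, the left side of $e$ equals $\sum_ia_i(g)x_i$.

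To form $G_{g+1}$, take new terminals $x_i$ as the inputs of the systems for $\varphi_i$. Let the left side of the new terminal $e$ be the sum of their outputs.

Replace each register equation $a_ix-y=0$ by a copy of $G_g$, with terminals $e',x_1',\dots,x_d'$. To do so, add the equations $x_i'-x=0$ and $x_j'=0$ $(j\ne i)$, and add the term $-y$ to $e'$. By (P), this enforces the register equation and contributes $h_g$ free parameters. For each unused copy among the $m$, add $x_j'=0$ for all $j$, and add $-y$ to $e'$ with a new unknown $y$.

Finally, add an unknown $o$ with the equation $o=0$, and link $o$ to all other new equations. This makes the graph connected without changing the solutions.

These steps do not depend on $g$, so they form a rule of type (2), and they preserve (P). A node receives links only when it is created and in the following step, so the degrees are bounded. Let $s_g$ be the number of nonterminal unknowns minus the number of nonterminal equations. The construction gives
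$$h_{g+1}=mh_g+\tau_g,\qquad s_{g+1}=ms_g.\tag{11}$$
Since $\mathbf a(g)\ne0$, the coefficient matrix of the whole system has a kernel of dimension $h_g+d-1$. It has $s_g+d-1$ more columns than rows, so the kernel of its transpose has dimension $h_g-s_g$. Thus
$$\delta_g(0)=2h_g-s_g+d-1.\tag{12}$$

**The seed.** Write the integers $a_i(0)$ as formulas without registers or tests, and apply the same construction without copies. Add one equation $v_0+\dots+v_s+o=0$ with new unknowns $v_j$. Also attach to $o$ a path with $2\ell$ nodes, whose unknowns are forced to vanish. Then (P) holds, $h_0=s_0=s$, and $N_0=\kappa_0+s+2\ell$, where $\kappa_0$ does not depend on $s$ or $\ell$. Binary expansion gives $\kappa_0=O(\log(2+|\mathbf a(0)|))$.

Since $N_g\equiv s_g+d+1\pmod2$, we have $\kappa_0\equiv d+1$ and $w\equiv(m-1)(d+1)\pmod2$. Attaching two-node paths to $o$ in the rule raises $w$ by any even number. We use this to make $w/(m-1)$ an integer with the parity of $d+1$. Then $\kappa=\kappa_0+w/(m-1)$ is even, and equations (11) and (12) give
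$$\nu=\kappa+s+2\ell,\qquad\alpha(0)=s+2\theta/m.\tag{13}$$

Deleting at most $\kappa m^g$ nodes from $G_g$ leaves only isolated nodes and at most $m^g$ paths. Each deletion changes a multiplicity by at most one, and paths have simple spectra. Hence $\alpha(\lambda)\le\kappa+1$ for $\lambda\ne0$. If $s>\kappa+1$, it follows that $N_D(G_g)=\delta_g(0)$ for large $g$, and that $n_D=\alpha(0)/\nu$.

**Prescribing the limit.** Let $\rho=(j+\theta)/q\in(0,1)$, where $j$ and $q>0$ are integers. Use $\mathbf a(g_0)$ in the seed in place of $\mathbf a(0)$, for a large $g_0$. A formula of cost $c$ is $O(|\mathbf a|^c)$ on nonzero integer vectors. Since the cost is below $m$, we get $\log(2+|\mathbf a(g_0)|)=o(m^{g_0})$, and hence $\kappa=o(m^{g_0})$. Choose the even integers
$$\nu=2qm^{g_0-1},\qquad s=2m^{g_0-1}\Big(j+\sum_{g<g_0}\tau_gm^{-g}\Big).$$
Equation (13) for the shifted run gives $\alpha(0)=\rho\nu$ and $s=\rho\nu+O(1)$. For large $g_0$, we therefore have $s>\kappa+1$, and $\ell=(\nu-\kappa-s)/2$ is a positive integer. This proves the following.

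**Theorem 3.** *Let $m\ge2$, and let $\theta$ belong to a run of a program with $d$ registers and cost less than $m$. Every number $(j+\theta)/q\in(0,1)$, with integers $j$ and $q>0$, is the controllability $n_D$ of a connected bipartite self-similar network of bounded degree, with $m$ copies and $d+1$ terminals.*

Table 1 gives three examples. In each of them, $a_1$ counts down to the next successful test. When $a_1=0$, the factor multiplying $[a_1]$ in the first formula sets the next waiting time.

**Table 1.** Programs and the controllabilities that they realize.

| Program | $\mathbf a(0)$ | Copies | $n_D$ |
|---|---|---|---|
| $a_1-1+[a_1]a_2,\ \ a_2+1$ | $(1,0)$ | $m\ge6$ | $\theta=\sum_{i\ge0}m^{-2^i}$ |
| $a_1-1+[a_1]a_2,\ \ a_2+2[a_1]$ | $(1,3)$ | $m\ge8$ | $\theta/2=\sum_{i\ge1}m^{-i^2}$ |
| $a_1-1+[a_1]a_2a_3,\ \ a_2+1,\ \ a_3+[a_1]$ | $(1,0,1)$ | $m\ge10$ | $\theta/2=\sum_{i\ge1}m^{-i!}$ |

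For $m=10$, the last row is Liouville's transcendental constant $0.110001000\ldots$. By Theorem 1, no self-similar network with ten copies has the complementary controllability $0.889998999\ldots$.

## 5 Networks with undecidable solvability

Conway proved that there is a finite list of positive fractions $p_i/q_i$, in lowest terms, with the following property [18]. Start from a positive integer $n$, and repeatedly multiply by the first fraction that gives an integer, stopping if there is none. No algorithm decides from $n$ whether this process stops.

Multiply every $p_i$ by a prime $\pi\ge5$ that divides none of the $q_i$. This does not change which fractions are used. After $j$ steps, the current integer is now divisible by $\pi^j$.

**Bipartite networks with three terminals.** Two registers $a,b$ suffice to run this process. Choose positive integers $r_i$ coprime to $q_i$ such that $r_1/q_1<r_2/q_2<\cdots$, and integers $u_i,v_i$ with $u_ir_i+v_iq_i=1$. With $\chi_i=[q_ia-r_ib]$, consider the program
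$$a\mapsto(a+1)\Big(1-\sum_i\chi_i\Big),\qquad b\mapsto b+\sum_i\chi_i\big(p_i(u_ia+v_ib)-b\big),\tag{14}$$
started at $(0,n)$.

While $b>0$ stays fixed, $a$ counts upwards from zero. Test $i$ can succeed only at $a=r_ib/q_i$, which is an integer exactly when $q_i$ divides $b$. These values increase strictly with $i$, so the first success belongs to the first applicable fraction. At that moment $u_ia+v_ib=b/q_i$, and the registers become $(0,p_ib/q_i)$. Thus $\tau_g=2$ once for each step of Conway's process, and $\tau_g=0$ otherwise.

Apply the construction of Section 4 with $\ell=0$ and $s=\kappa+2$. The rule is fixed, and the seed is computable from $n$. By equation (13), $n_D=(s+2\theta/m)/(\kappa+s)$. Also, $\delta_g(0)\ge sm^g>N_g/2$ for every $g$.

If the process stops, then $\tau_g=0$ for large $g$, and equations (11) and (12) show that the network is solvable.

If it does not stop, let $t_1<t_2<\cdots$ be the times of success. Then $t_{j+1}-t_j\ge(r_1/q_1)5^j$, so $t_{j+1}\ge3t_j$ infinitely often. For those $j$,
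$$0<\theta-2\sum_{i\le j}m^{-t_i}\le4(m^{t_j})^{-3}.\tag{15}$$
This is impossible for rational $\theta$. By Roth's theorem [19], an algebraic irrational has only finitely many rational approximations of any fixed order greater than two. Hence $\theta$ and $n_D$ are transcendental.

**General networks with two terminals.** Say that a graph with terminals *represents* the quadratic form $u^{\rm T}Su$, with $S$ symmetric, if its boundary space at $\lambda=0$ is $\{(u,-Su)\}$. By (P) and equation (8), the graph $G_g$ just constructed represents
$$F(e,x,y)=2e(ax+by),$$
where $(a,b)$ are the current registers. This form has rank two, so $z_g=\delta_g(0)-1$ and $z_{g+1}=mz_g+2\tau_g$.

We can add represented forms and make any rational substitution $u=Tv$ in them. Take the disjoint union of the graphs, with terminal values $u$, and add new terminals $v$. Let $D$ be a common denominator of $T$. For each old terminal $j$, add a node whose equation is $Du_j-D(Tv)_j=0$. The required integer weights are realized by parallel paths: once its inner nodes are eliminated, a path of length three acts as a link of weight $-1$, and a path of length five as a link of weight $+1$.

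If $\mu$ denotes the values on the added equation nodes, the boundary equations are
$$u=Tv,\qquad D\mu=-Su,\qquad f=DT^{\rm T}\mu.$$
So the new graph represents $v^{\rm T}T^{\rm T}STv$, and its number $z$ is the sum of the old ones.

Now put $E(x,y)=2a(x^2-y^2)+4bxy$. Direct expansion gives
$$E(x,y)=F(x,x,y)+F(y,-y,x),$$
$$F(4e,x,y)=E(e+x,y)+E(y,e-x).$$
Two copies of a graph representing either form can thus be converted into a graph representing the other. Both conversions preserve connectedness.

Convert the previous seed to $E$. As the new rule, convert from $E$ to $F$, apply the previous rule, and convert back. This rule has $4m$ copies and two terminals, and the degrees remain bounded. By Section 2, the effect of the middle step depends only on the boundary space, so
$$z_0=2s,\qquad z_{g+1}=4mz_g+4\tau_g.$$
Since $E$ is nondegenerate, $\delta_g(0)=z_g$. Here $\nu-2s$ does not depend on $s$, so we can compute an $s$ with $2s>\nu/2$. Then $N_D(G_g)=z_g$ for all $g$, and the argument leading to (15) applies with $4m$ in place of $m$.

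**Theorem 4.** *In each of the following cases there is a fixed rule for which no algorithm decides from the seed whether the network is solvable, or whether $n_D$ is rational:*

1. *networks with two terminals;*
2. *bipartite networks with three terminals.*

*This remains true among connected networks of bounded degree that satisfy $\delta_g(0)>N_g/2$ for all $g$, and that either are solvable or have transcendental $n_D$.*

## 6 Discussion and conclusions

Table 2 compares Theorems 2 and 4. The first two rows are sharp. The branches of Cayley trees belong to the first row and the DSFNs to the second, so the examples of reference [4] use as many classes as a general solvability theorem can allow.

**Table 2.** Solvability of self-similar networks with $n_D>0$.

| Networks | Always solvable | Undecidable |
|---|---|---|
| General | $k=1$ | $k=2$ |
| Bipartite, with $N_D=\delta(0)$ | $k\le2$ | $k=3$ |
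| Robust to link weights | every $k$ | – |

Self-similarity alone guarantees that $n_D$ exists, that it can be approximated with error $O(m^{-g})$, and that its digits obey Theorem 1. It guarantees neither a closed formula nor robustness: by Theorem 2, a network with irrational $n_D$ has infinitely many generations that are not robust. The two properties observed in reference [4] are nevertheless related, since robustness implies a closed formula whenever $n_D>0$.

Our results concern the number of independent inputs and do not address where they are attached. We also have not determined the full set of possible controllabilities. For example, an algebraic irrational value of $n_D$ would not be normal in base $m$, so it would contradict Borel's conjecture that all algebraic irrationals are normal. Excluding such values unconditionally remains open.

## References

1. Y.-Y. Liu, J.-J. Slotine, A.-L. Barabási, Nature **473**, 167 (2011)
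2. Z. Yuan, C. Zhao, Z. Di, W.-X. Wang, Y.-C. Lai, Nat. Commun. **4**, 2447 (2013)
3. J. Li, Z. Yuan, Y. Fan, W.-X. Wang, Z. Di, Europhys. Lett. **105**, 58001 (2014)
4. M. Xu, C.-Y. Xu, H. Wang, C.-Z. Deng, K.-F. Cao, Eur. Phys. J. B **88**, 168 (2015)
5. A.-L. Barabási, E. Ravasz, T. Vicsek, Physica A **299**, 559 (2001)
6. C. Sabot, *Spectral properties of self-similar lattices and iteration of rational maps*, arXiv:math-ph/0201040
7. C. Sabot, *Electrical networks, symplectic reductions, and application to the renormalization map of self-similar lattices*, arXiv:math-ph/0304015
8. G. Elek, arXiv:math-ph/0606061
9. F. Cipriani, D. Guido, T. Isola, arXiv:math/0607603
10. T. Austin, Proc. London Math. Soc. **107**, 1424 (2013)
11. Ł. Grabowski, Invent. Math. **198**, 27 (2014)
12. Ł. Grabowski, Bull. London Math. Soc. **47**, 233 (2015)
13. D. Hershkowitz, H. Schneider, Linear Multilinear Algebra **34**, 3 (1993)
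14. C. Grood et al., Electron. J. Linear Algebra **27**, 458 (2014)
15. J. Li, X. Chen, S. Pequito, G.J. Pappas, V.M. Preciado, arXiv:1809.06773
16. J.W. Grossman, D.M. Kulkarni, I.E. Schochetman, Linear Algebra Appl. **218**, 213 (1995)
17. L.G. Valiant, in *Proceedings of the 11th ACM Symposium on Theory of Computing* (1979), p. 249
18. J.H. Conway, in *Open Problems in Communication and Computation* (Springer, 1987), p. 4
19. K.F. Roth, Mathematika **2**, 1 (1955)
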